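# Tight SETH Lower Bounds for Parametric Shortest Vectors in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eisenbrand's algorithm for integer programming in fixed dimension rests on a shortest vector problem in which some rows of a lattice basis are scaled by a parameter. We determine the cost of this problem when $r$ groups of rows are scaled independently and the product of the parameters is maximized. In fixed dimension $n\geqslant r\geqslant 3$, an instance of size $s$ can be solved with constant tolerance in time $O(s^{r-1+\varepsilon})$. Under the Strong Exponential Time Hypothesis (SETH), time $O(s^{r-1-\varepsilon})$ is impossible.

Under the same hypothesis and for fixed $n\geqslant3$, time $O(s^{n-1-\varepsilon})$ does not suffice to approximate the largest lattice-free corner of a simplex, or the minimum of a product of $n$ positive linear forms over its integer points, within a constant factor. The construction also shows that it is NP-complete to decide whether the minimum of an indefinite binary quadratic form is at most a given number.

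## 1 Introduction

Integer programs with a fixed number of variables are solvable in polynomial time by a theorem of Lenstra [15]. If the number of constraints is fixed as well, Eisenbrand [6] showed that $O(s)$ arithmetic operations suffice, where $s$ is the size of the input. His algorithm pushes a level set of the objective function into a simplex for as long as the part cut off stays flat. To find the stopping point, it multiplies some rows of a lattice basis by a parameter and determines how large this parameter can be while the lattice keeps a short vector.

We ask how far this method extends when there are several parameters. Let $A\in\mathbb Z^{n\times n}$ be nonsingular and let $I_1,\dots,I_r$ be disjoint nonempty sets of rows. For $p\in\mathbb Q_{\geqslant1}^r$, let $A_p$ arise from $A$ by multiplying the rows in $I_j$ by $p_j$. Write $\mathrm{SV}(A_p)$ for the length of a shortest nonzero vector of the lattice $A_p\mathbb Z^n$, and put
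$$\Phi(U)=\sup\{p_1\cdots p_r \mid p\in\mathbb Q^r_{\geqslant1},\ \mathrm{SV}(A_p)\leqslant U\},$$
with $\sup\emptyset=0$. Fix a constant $\gamma\geqslant 1$, the *tolerance*.

**Problem 1 ($r$-PSV).** Given $A$, the sets $I_1,\dots,I_r$ and $U\in\mathbb N$, find $Z\in\mathbb Q\cup\{\infty\}$ with $\Phi(U)\leqslant Z\leqslant\Phi(\gamma U)$.

Eisenbrand's algorithm for his Problem 3, run with the bound $2U$, solves 1-PSV with $O(s)$ arithmetic operations.

More parameters appear when the direction of the objective may vary. Let $\Sigma=z+\mathrm{conv}\{0,v_1,\dots,v_n\}$ be a simplex. The sets
$$z+\mathrm{conv}\{0,\mu_1v_1,\dots,\mu_nv_n\},\qquad \mu\in(0,1]^n,$$
are its *corners* at $z$. They are the pieces that an objective function maximized at $z$ cuts off before it passes another vertex. Up to constant factors, the lattice width of a corner is the value of SV for the matrix with rows $\mu_iv_i^T$; compare [6, (11)]. The search for a flat corner of large volume therefore involves $n$ parameters.

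Kannan [10] and Eisenbrand and Shmonin [8] showed that lattice widths depending on several parameters can be handled in polynomial time in fixed dimension. There are also sharp bounds on the size of related structures. The integer hull of a simplex has $O(s^{n-1})$ vertices [5], and Bárány, Howe and Lovász [1] used units of totally real fields to construct polyhedra with a bounded number of facets whose integer hulls have $\Omega(s^{n-1})$ vertices. Such counts give no lower bound for computing a single number. Indeed, the algorithm of [6] finds the best vertex without listing the others.

Hardness results in fixed dimension, such as those of Manders and Adleman [17] and Nguyen and Pak [19], establish NP-hardness rather than the exponent of a polynomial-time problem. The SETH bounds for lattice problems in [2] and the hardness results for ideal lattices in [18] need growing dimension. We know of no earlier superlinear lower bound for $r$-PSV.

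SETH [9] asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$. Under this hypothesis we determine the exponent of $r$-PSV.

**Theorem 1.** *Fix $n\geqslant r\geqslant1$ and $\varepsilon>0$.*

*(a) Assume SETH and $r\geqslant3$. There is no constant tolerance for which $r$-PSV in dimension $n$ can be solved in time $O(s^{r-1-\varepsilon})$.*

*(b) For a tolerance depending only on $n$, it can be solved in time $O(s^{\max\{1,r-1\}+\varepsilon})$.*

Thus two parameters still allow almost linear time, and under SETH each further parameter costs a factor of $s$. The lower bound already holds in the smallest possible dimension $n=r$.

An arithmetic operation on rationals of size $O(s)$, including rounding, takes time $s^{1+o(1)}$. Part (a) therefore also excludes $O(s^{r-2-\varepsilon})$ such operations. In particular, under SETH the linear operation count of [6] is impossible for $r\geqslant4$.

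The same construction limits two extensions of integer programming itself. Call a set *lattice-free* if it contains no integer point. For a prescribed objective direction, finding the largest lattice-free corner amounts to solving an integer program. In (a) below the direction is free. In (b) the objective is no longer linear.

**Theorem 2.** *Assume SETH, and fix $n\geqslant3$ and $\varepsilon>0$. Neither of the following can be approximated within a constant factor in time $O(s^{n-1-\varepsilon})$:*

*(a) the supremum of the volumes of the lattice-free corners of a rational simplex $\Sigma\subseteq\mathbb R^n$ at a given vertex;*

*(b) the minimum of $\ell_1(x)\cdots\ell_n(x)$ over $x\in\Sigma\cap\mathbb Z^n$, where the $\ell_i$ are rational linear forms that are positive on the rational simplex $\Sigma$.*

Both tasks are possible in polynomial time. For (a), apply Lenstra's algorithm to the corners whose $\mu_i$ are powers of two between $2^{-O(s)}$ and $1$. For (b), the minimum is attained at one of the $O(s^{n-1})$ vertices of the integer hull, so the lower bound matches the number of candidates. We do not prove matching running times for Theorem 2, nor a lower bound for the linear integer programs of [6].

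For irrational linear forms, the construction gives hardness already in the plane.

**Theorem 3.** *Fix $n\geqslant2$ and $\varepsilon>0$. Given a form $F\in\mathbb Z[x_1,\dots,x_n]$ of size $s$ that is a product of $n$ independent real linear forms, it is NP-hard to approximate*
$$\min\{|F(x)|\mid x\in\mathbb Z^n\setminus\{0\}\}$$
*within a factor $2^{s^{1-\varepsilon}}$. For indefinite binary quadratic forms, deciding whether this minimum is at most a given integer is NP-complete.*

**Outline of our method.** An order in a totally real field of degree $n$ has $n-1$ independent units. Their power products $\eta^t$, $t\in\mathbb Z^{n-1}$, become short under different scalings of the coordinates. A rational approximation of size $s$ retains about $s^{n-1}$ of them, and we let these represent the truth assignments of a formula.

We choose the order so that its only elements of small norm are the integer multiples $y\eta^t$, and so that the units have prescribed residues. We then pass to a sublattice in which every violated clause forces a large additional factor into $y$. The least norm in this sublattice tells whether the formula is satisfiable.

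Several ingredients are known. The encoding of assignments by residues goes back to Stockmeyer and Meyer [23] and was applied to linear recurrences by Blondel and Portier [4]. The polynomials defining our orders, with their explicit units, are of the type studied by Bernstein and Hasse [3]. Descriptions of small norms are known for quadratic and cubic families [13, 14]. The new step is to make the least norm in a sublattice count satisfied clauses while using all $n-1$ exponents at full capacity. The algorithm for Theorem 1(b) uses truncated precision in the manner of [22, 20].

### 1.1 Notation

The *size* of a rational object is its binary encoding length. Time is measured on a random access machine with words of logarithmic length. All reductions are deterministic. Logarithms are binary, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the all-ones vector. To *approximate* a value within a factor $\gamma$ means to return a number between the value and $\gamma$ times the value. In the lower bounds we may take $\gamma$ to be an integer.

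Implied constants may depend on $n$, $\varepsilon$, $\gamma$ and the clause width $k$. We use the following results.

- **(F1)** The least prime in a coprime residue class modulo $q$ is at most $q^{O(1)}$ [16].
- **(F2)** The roots of an integer polynomial of fixed degree and size $s$ can be approximated to $b$ bits in time $(s+b)^{1+o(1)}$; see [21].
- **(F3)** Given an integral lattice basis of size $s$ in fixed dimension $n$, one can compute in time $O(s^{1+\varepsilon})$ a basis $B=(b_1,\dots,b_n)$ of the same lattice with $\prod_i\|b_i\|\leqslant C_n|\det B|$. The integer $C_n$ depends only on $n$ [7, 20].
- **(F4)** There is an integer $\omega_n$ such that, on every lattice-free convex body in $\mathbb R^n$, some nonzero integral linear form varies by at most $\omega_n$. This is the flatness theorem; see [11].
- **(F5)** Solvability of a binary quadratic Diophantine equation is in NP [12].

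## 2 Proof of Theorem 1

Fix $n\geqslant2$ and $k$. Let $\varphi$ be a $k$-CNF formula with $\nu$ variables and $m\geqslant1$ distinct nonempty clauses. Then $m\leqslant\nu^{O(1)}$, and we may assume that $\nu$ is large. The lower bound is obtained in three steps.

**(Step 1)** We replace $\varphi$ by a list of congruences in $n-1$ integer unknowns (Section 2.1).

**(Step 2)** We turn these congruences into a norm form in $n$ variables whose minimum is small exactly when $\varphi$ is satisfiable (Sections 2.2 and 2.3).

**(Step 3)** We round the linear factors of this form and obtain an instance of $n$-PSV (Section 2.4).

The first two steps take polynomial time. The third produces an instance of size $2^{\nu/(n-1)+o(\nu)}$. Section 2.5 proves the upper bound.

### 2.1 Reduction to Congruences

Put $b=\lceil2\log\nu\rceil$. Divide the variables into $n-1$ classes of at most $\lceil\nu/(n-1)\rceil$ variables each. Divide each class into as few blocks of at most $b$ variables as possible. Give each block its own prime $q$ with $2^b<q<2^{b+1}$. For large $\nu$ there are enough such primes, and all exceed $n$. Let $j(q)$ be the class of the block with prime $q$, and let $N_j$ be the product of the primes of class $j$. Then
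$$\log N_j\leqslant(b+1)\Bigl(\frac{\nu}{(n-1)b}+1\Bigr)=\frac{\nu}{n-1}+o(\nu).$$

A vector $t\in\mathbb Z^{n-1}$ encodes an assignment: the variables in the block of $q$ receive the lowest binary digits of $t_{j(q)}\bmod q$. By the Chinese remainder theorem, every assignment is encoded by a vector with even entries in $[0,N]$, where $N=2\max_jN_j$.

Consider one clause. Let $\rho$ be the product of the primes of the blocks that it meets, and put
$$w_j=\sum_{q\mid\rho,\ j(q)=j}\rho/q,\qquad j=1,\dots,n-1,$$
where $q$ runs over primes. For every prime $q\mid\rho$ we have $w^Tt\equiv(\rho/q)\,t_{j(q)}\pmod q$. Hence the residue of $w^Tt$ modulo $\rho$ determines the values of all variables of the clause.

For each residue $e$ that makes the clause true, we create the *test* $w^Tt\equiv e\pmod\rho$. Every clause has at least one test. A vector $t$ passes exactly one test of each clause that it satisfies, and no test of any other clause.

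We need the coefficients in a symmetric form. Modulo $\rho$, define
$$u_n=-n^{-1}(w_1+\dots+w_{n-1}),\qquad u_j=w_j+u_n\quad(j<n).$$
These $n$ residues sum to zero. Modulo a prime $q\mid\rho$, the residue $nu_j$ equals $(n-1)\rho/q$ if $j=j(q)$, and $-\rho/q$ otherwise. Since $q>n$, no $u_j$ is zero.

**Analysis.** We have $\rho\leqslant2^{k(b+1)}\leqslant\nu^{O(1)}$, so there are polynomially many tests. This proves the following lemma.

**Lemma 1.** *In polynomial time one can compute an integer $N\leqslant2^{\nu/(n-1)+o(\nu)}$ and a list of at least $m$ tests of the form*
$$\sum_{j<n}(u_j-u_n)\,t_j\equiv e\pmod\rho. \tag{1}$$
*In each test $2<\rho\leqslant\nu^{O(1)}$, and $u_1,\dots,u_n$ are nonzero residues with sum zero. If $\varphi$ is satisfiable, some $t$ with even entries in $[0,N]$ passes $m$ tests. Otherwise every $t\in\mathbb Z^{n-1}$ passes at most $m-1$ tests.*

### 2.2 Orders with Few Elements of Small Norm

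Let $c$ and $K$ be positive integers. Let $a_1,\dots,a_n$ be multiples of $2c$ with $|a_j-jK|\leqslant K/4$. Put
$$f(X)=(X-a_1)\cdots(X-a_n)-c,\qquad \mathcal O=\mathbb Z[X]/(f), \tag{2}$$
and let $\theta\in\mathcal O$ be the class of $X$. If $\theta_1,\dots,\theta_n$ are the roots of $f$, write $\sigma_i(g(\theta))=g(\theta_i)$. The norm of $\xi\in\mathcal O$ is the integer $\mathrm{Nm}(\xi)=\prod_i\sigma_i(\xi)$.

**Lemma 2.** *There is an integer $K_0\geqslant8$, depending only on $n$, such that the following holds whenever $K\geqslant K_0c$.*

*(i) The polynomial $f$ is irreducible and has $n$ real roots.*

*(ii) For $j<n$, the element $\eta_j=(\theta-a_j)/(\theta-a_n)$ and its inverse lie in $1+2\mathcal O$, and $|\sigma_i(\eta_j)|\leqslant K^{n+1}$ for all $i$.*

*(iii) Every nonzero $\xi\in\mathcal O$ with $|\mathrm{Nm}(\xi)|<c$ has the form $y\eta^t$ with $y\in\mathbb Z$ and $t\in\mathbb Z^{n-1}$, where $\eta^t=\prod_j\eta_j^{t_j}$.*

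*Proof.* All implied constants in this proof depend only on $n$, and $K_0$ is chosen large compared with them.

(i) Distinct $a_j$ have distance between $K/2$ and $nK$. At $a_i-1$ and $a_i+1$, the product in (2) has opposite signs and absolute value at least $(K/2-1)^{n-1}>c$. So $f$ has a root $\theta_i$ with $|\theta_i-a_i|<1$. From $f(\theta_i)=0$ we get
$$|\theta_i-a_j|=\Theta(K)\quad(j\neq i),\qquad|\theta_i-a_i|=\Theta(cK^{1-n}). \tag{3}$$
Suppose that $g\in\mathbb Z[X]$ is a monic factor of $f$ with $1\leqslant\deg g<n$, and let $\theta_i$ be one of its roots. Writing $g$ as a product of linear factors and using (3) gives
$$|g(a_i)|=O(cK^{1-n}\cdot K^{n-2})=O(c/K)<1.$$
But $g(a_i)$ is an integer dividing $f(a_i)=-c$, a contradiction.

(ii) For $j\neq l$, the equation $f(\theta)=0$ gives
$$\frac{\theta-a_j}{\theta-a_l}=1+\frac{a_l-a_j}{c}\prod_{i\neq l}(\theta-a_i)\in1+2\mathcal O.$$
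This covers $\eta_j$ and its inverse. The bound on the conjugates follows from (3).

(iii) We first balance the conjugates of $\xi$. Write $\mathrm{Log}\,\xi=(\log|\sigma_i(\xi)|)_i$. Let $\mathcal H\subseteq\mathbb R^n$ be the hyperplane of vectors with coordinate sum zero, and let $\mathbf e_i$ be the unit vectors. Put $\beta=\log(K^n/c)\geqslant\log K_0$. Since $\eta_j$ is a unit, $\mathrm{Log}\,\eta_j$ lies in $\mathcal H$. By (3),
$$\mathrm{Log}\,\eta_j=\beta(\mathbf e_n-\mathbf e_j)+O(1).$$
The linear map $E\colon\mathcal H\to\mathcal H$ with $E(\mathbf e_n-\mathbf e_j)=\mathrm{Log}\,\eta_j$ thus differs from $\beta\cdot\mathrm{id}$ by a map of norm $O(1)$. It is therefore invertible, and there is a $v\in\mathcal H$ with
$$\mathrm{Log}\,\xi=\tfrac1n\log|\mathrm{Nm}(\xi)|\cdot\mathbf 1+Ev.$$

The fractional parts of the coordinates of $v$ sum to an integer $h$. Round up the $h$ coordinates with the largest fractional parts, and round down the others. The result is an integer vector in $\mathcal H$, so
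$$v=\sum_{j<n}t_j(\mathbf e_n-\mathbf e_j)+v'\qquad\text{with }t\in\mathbb Z^{n-1}.$$
The coordinates of $v'$ sum to zero and differ pairwise by at most $1$. Hence $|v_i'|\leqslant(n-1)/n$. For $\xi'=\xi\eta^{-t}$ we obtain, using $n\geqslant2$,
$$\log|\sigma_i(\xi')|\leqslant\tfrac1n\log c+\tfrac{n-1}{n}\beta+O(1)\leqslant(n-1)\log K+O(1).$$

Write $\xi'=g(\theta)$ with $g=\sum_{l<n}g_lX^l\in\mathbb Z[X]$, and put $\Delta=\max_i|g(\theta_i)|$. We have just shown that $\Delta=O(K^{n-1})$. The points $\theta_i/K$ lie in $[0,n+1]$ and have mutual distance at least $1/3$. Lagrange interpolation of $g(KX)$ at these points yields
$$|g_l|\,K^l=O(\Delta),\qquad l=0,\dots,n-1. \tag{4}$$
Consequently the derivative of $g$ is $O(\Delta/K)=O(K^{n-2})$ in absolute value on $[0,(n+1)K]$. With (3) this gives
$$|g(\theta_i)-g(a_i)|=O(c/K)\leqslant1/2.$$

None of the integers $g(a_i)$ is zero. Otherwise $\theta-a_i$, whose norm is $\pm c$, would divide $\xi'$ in $\mathcal O$, although $0<|\mathrm{Nm}(\xi')|<c$. Therefore $|g(\theta_i)|\geqslant1/2$ for all $i$, and
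$$c>|\mathrm{Nm}(\xi')|\geqslant2^{1-n}\Delta.$$
Now (4) gives $|g_l|=O(c/K)<1$ for $l\geqslant1$. So $g$ is a constant $y$, and $\xi=y\eta^t$. □

### 2.3 Reduction to the Minimum of a Norm Form

Let $G\geqslant2$ be an integer. It will be the gap between satisfiable and unsatisfiable formulas. Number the tests of Lemma 1 as $\tau=1,\dots,T$, and let $\rho_\tau$ be the modulus of test $\tau$.

**The moduli.** Choose a prime $q_0\leqslant\nu^{O(1)}$ larger than $T$ and all $\rho_\tau$. By (F1) there are primes $P_\tau\leqslant\nu^{O(1)}$ with
$$P_\tau\equiv1\pmod{\rho_\tau},\qquad P_\tau\equiv\tau\pmod{q_0}.$$
They are odd and distinct. Let $P$ be the largest of them and put $W=GP^m$. Let $M_\tau$ be the least power of $P_\tau$ that is at least $W$, so that $W\leqslant M_\tau<PW$. Put
$$M=\prod_\tau M_\tau,\qquad Y=M/W^m.$$
Since $T\geqslant m$, we have $1\leqslant Y\leqslant M$.

Take an integer of order $\rho_\tau$ modulo $P_\tau$ and raise it to the power $M_\tau/P_\tau$ modulo $M_\tau$. The result $\zeta_\tau$ has order $\rho_\tau$ both modulo $M_\tau$ and modulo $P_\tau$. Hence, in $\mathbb Z/M_\tau\mathbb Z$,
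$$\zeta_\tau^u-\zeta_\tau^{u'}\ \text{ is zero if }u\equiv u'\ (\mathrm{mod}\ \rho_\tau),\text{ and invertible otherwise.} \tag{5}$$

**The order.** If test $\tau$ has the coefficients $u_1,\dots,u_n$, put
$$\alpha_{\tau j}=(1-\zeta_\tau^{u_j})^{-1}\in\mathbb Z/M_\tau\mathbb Z.$$
These inverses exist by (5), and they satisfy
$$1-\alpha_{\tau j}=\zeta_\tau^{u_j}\cdot(-\alpha_{\tau j}). \tag{6}$$
Choose $c$ with $(GM)^n<c\leqslant(GM)^n+M$ and
$$c\equiv\prod_j(-\alpha_{\tau j})\pmod{M_\tau}\quad\text{for all }\tau.$$
Then $2c$ is coprime to $M$. Put $K=K_0cM$ and choose $a_j\in[jK,\,jK+2cM)$ with
$$a_j\equiv0\pmod{2c},\qquad a_j\equiv\alpha_{\tau j}\pmod{M_\tau}\quad\text{for all }\tau.$$
Lemma 2 applies to the resulting polynomial $f$ and order $\mathcal O$.

**The sublattice.** Fix a test $\tau$, written as in (1). The choice of $c$ gives $f(0)\equiv0\pmod{M_\tau}$. By (6) and $\sum_ju_j\equiv0$, we also have $f(1)\equiv0\pmod{M_\tau}$. Evaluation at $0$ and at $1$ therefore defines ring homomorphisms $\pi_0,\pi_1\colon\mathcal O\to\mathbb Z/M_\tau\mathbb Z$. Applying them to $\eta_j(\theta-a_n)=\theta-a_j$ and using (6), we find
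$$\pi_1(\eta_j)=\zeta_\tau^{u_j-u_n}\,\pi_0(\eta_j).$$
The additive map $\psi_\tau=\pi_1-\zeta_\tau^e\pi_0$ thus satisfies
$$\psi_\tau(y\eta^t)=y\,\pi_0(\eta^t)\Bigl(\zeta_\tau^{\sum_{j<n}(u_j-u_n)t_j}-\zeta_\tau^e\Bigr). \tag{7}$$

Let $\Gamma\subseteq\mathcal O$ be the intersection of the kernels of all $\psi_\tau$. It is an additive subgroup containing $M\mathcal O$. Let $y(t)$ be the product of the $M_\tau$ over the tests that $t$ fails. Since $\pi_0(\eta^t)$ is invertible, (5) and (7) show that
$$y\eta^t\in\Gamma\quad\Longleftrightarrow\quad y(t)\text{ divides }y. \tag{8}$$

Suppose that $\varphi$ is unsatisfiable. Then every $t$ has
$$y(t)\geqslant M/(PW)^{m-1}\geqslant GY.$$
By Lemma 2(iii) and (8), a nonzero element of $\Gamma$ either has absolute norm at least $c$, or equals $y\eta^t$ with $|y|\geqslant GY$. In both cases its absolute norm is at least $(GY)^n$.

Suppose that $\varphi$ is satisfiable. Take $t$ as in Lemma 1 and put $\xi^*=y(t)\eta^t\in\Gamma$. Since $t$ passes $m$ tests, $y(t)\leqslant Y$. Since $t$ has even entries, all conjugates of $\xi^*$ are positive, and $\mathrm{Nm}(\xi^*)\leqslant Y^n$. By Lemma 2(ii) the conjugates are at most $2^S$, where
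$$S=\lceil\log K\rceil(1+n^2N).$$
Moreover $y(t)$ is odd, so $\xi^*\in1+2\mathcal O$.

Finally we pass to coordinates. Compute a basis $g_1(\theta),\dots,g_n(\theta)$ of $\Gamma$ in Hermite normal form. Here the $g_l$ are integer polynomials of degree less than $n$ with coefficients in $[0,M]$. Define
$$L_i(x)=\sum_lx_l\,g_l(\theta_i),\qquad F=L_1\cdots L_n,\qquad D=\lfloor Y^n\rfloor,\qquad z=\tfrac12\bigl(g_1(0),\dots,g_n(0)\bigr)^T.$$
The value $F(x)$ is the determinant of multiplication by $\sum_lx_lg_l(\theta)$ on $\mathcal O$. So $F$ has integer coefficients, which can be computed from $f$ and the $g_l$. The coefficient matrix of the $L_i$ is the Vandermonde matrix of the $\theta_i$ times a nonsingular integer matrix. Its determinant has absolute value at least $1$.

**Analysis.** The primes and the elements of order $\rho_\tau$ modulo $P_\tau$ are found by exhaustive search. The remaining work is modular arithmetic and integer linear algebra. We have $\log K\leqslant\nu^{O(1)}\log G$. Taking for $x^*$ the coordinate vector of $\xi^*$, we obtain the following.

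**Lemma 3.** *The data $f,g_1,\dots,g_n,F,D,z$ have size $\nu^{O(1)}\log G$. They and the integer $S\leqslant2^{\nu/(n-1)+o(\nu)}\log G$ can be computed in time polynomial in $\nu$ and $\log G$. Furthermore:*

*(i) $D\geqslant1$, and $|F(x)|\geqslant1$ for all $x\in\mathbb Z^n\setminus\{0\}$.*

*(ii) If $\varphi$ is unsatisfiable, then $|F(x)|\geqslant GD$ for all $x\in\mathbb Z^n\setminus\{0\}$.*

*(iii) If $\varphi$ is satisfiable, there is an $x^*\in\mathbb Z^n$ with $F(x^*)\leqslant D$, with $0<L_i(x^*)\leqslant2^S$ for all $i$, and with $z^Tx^*\in\frac12+\mathbb Z$.*

### 2.4 Reduction to the Parametric Shortest Vector Problem

From now on $G$ is a constant, except in the proof of Theorem 3. Put $R=2^{nS}$. Let $H\geqslant R$ be an integer of size at most $2^{\nu/(n-1)+o(\nu)}$. We replace $L=(L_1,\dots,L_n)$ by rational forms that have small relative error at all integer points where they are bounded by $H$.

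The determinant of $L$ is at least $1$ in absolute value. Cramer's rule therefore provides an integer $J$ of size $\nu^{O(1)}$ with $\|x\|_1\leqslant J\|L(x)\|_\infty$ for all $x\in\mathbb R^n$. Put $Q=2J(2H)^n$. Compute an integer matrix $A$ with
$$|A_{il}-Q\,g_l(\theta_i)|\leqslant1,$$
and let $\ell(x)=Ax/Q$. Then
$$\|\ell(x)-L(x)\|_\infty\leqslant\frac{\|L(x)\|_\infty}{2(2H)^n}\qquad\text{for all }x\in\mathbb R^n. \tag{9}$$
In particular $\|L(x)\|_\infty\leqslant2\|\ell(x)\|_\infty$, and $A$ is nonsingular.

Let $x\in\mathbb Z^n\setminus\{0\}$ satisfy $\|L(x)\|_\infty\leqslant2H$. By Lemma 3(i), each $|L_i(x)|$ is at least $(2H)^{1-n}$. So (9) gives
$$\tfrac12\leqslant\ell_i(x)/L_i(x)\leqslant\tfrac32,\qquad i=1,\dots,n.$$
This applies to every nonzero integer vector with $\|\ell(x)\|_\infty\leqslant H$. It also applies to $x^*$, for which Lemma 3 gives $2^{-(n-1)S}\leqslant L_i(x^*)\leqslant2^S$. With (F2) we obtain the next lemma.

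**Lemma 4.** *The matrix $A$ and the integer $Q$ can be computed in time $2^{\nu/(n-1)+o(\nu)}$, and the following holds.*

*(i) If $\varphi$ is unsatisfiable, every $x\in\mathbb Z^n\setminus\{0\}$ with $\|\ell(x)\|_\infty\leqslant H$ satisfies $\prod_i|\ell_i(x)|\geqslant2^{-n}GD$.*

*(ii) If $\varphi$ is satisfiable, then $1/R\leqslant\ell_i(x^*)\leqslant R$ for all $i$, and $\prod_i\ell_i(x^*)\leqslant2^nD$.*

We can now prove Theorem 1(a). First let $n=r$ and $I_j=\{j\}$. Given the tolerance $\gamma$, choose
$$G=(4\gamma n)^n+1,\qquad H=\gamma nR,\qquad U=nQR.$$

If $\varphi$ is satisfiable, put $p_i=R/\ell_i(x^*)\geqslant1$. Every entry of $A_px^*$ equals $QR$, so $\mathrm{SV}(A_p)\leqslant U$. Hence
$$\Phi(U)\geqslant\frac{R^n}{2^nD}.$$

If $\varphi$ is unsatisfiable, consider any $p\geqslant\mathbf 1$ and any nonzero integer vector $x$ with $\|A_px\|\leqslant\gamma U$. Then $|\ell_i(x)|\leqslant H/p_i\leqslant H$ for all $i$. Lemma 4(i) gives $\prod_ip_i\leqslant2^nH^n/(GD)$, and so
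$$\Phi(\gamma U)\leqslant\frac{(2\gamma nR)^n}{GD}<\frac{R^n}{2^nD}.$$
Comparing a solution $Z$ with $R^n/(2^nD)$ therefore decides $\varphi$.

If $n>r$, construct the instance in dimension $r$ and append a diagonal block with $n-r$ entries equal to $\gamma U+1$, in rows that are not scaled. Every lattice vector of length at most $\gamma U$ vanishes in the new coordinates. So $\Phi(U)$ and $\Phi(\gamma U)$ do not change.

**Analysis.** The instance has size $s\leqslant2^{\nu/(r-1)+o(\nu)}$. Since $r\geqslant3$, it is built in time $2^{\nu/2+o(\nu)}$. We may assume $\varepsilon\leqslant1$. An algorithm with running time $O(s^{r-1-\varepsilon})$ would then decide $k$-SAT in time
$$2^{(1-\varepsilon/(r-1))\nu+o(\nu)}$$
for every fixed $k$. This contradicts SETH and proves Theorem 1(a).

### 2.5 Solving the Problem with $r$ Parameters

For a matrix $B$ and $t\in\mathbb R^r_{\geqslant0}$, let $B(t)$ arise from $B$ by multiplying the rows in $I_j$ by $2^{t_j}$. The function $\lambda(t)=\mathrm{SV}(A(t))$ is nondecreasing in each coordinate. For $t\in[0,h]^r$ we have
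$$\|Bx\|\leqslant\|B(t)x\|\leqslant2^h\|Bx\|. \tag{10}$$
We first show that $O(h)$ bits describe the lattice well enough on a cube of side $h$.

**Lemma 5.** *Given a nonsingular integer matrix $A'$ of size $s'$ and an integer $h\geqslant1$, one can compute in time $O((s'+h)^{1+\varepsilon})$ an integer $e$ and a nonsingular integer matrix $A''$ of size $O(h)$ such that*
$$1-2^{-h}\leqslant\frac{2^e\,\mathrm{SV}(A''(t))}{\mathrm{SV}(A'(t))}\leqslant1+2^{-h}\qquad\text{for all }t\in[0,h]^r.$$

*Proof.* Apply (F3) to $A'$, and let $b_1$ be a shortest column of the resulting basis $B$. Cramer's rule and Hadamard's inequality give
$$|x_i|\,\|b_i\|\leqslant C_n\|Bx\|\qquad\text{for all }x\in\mathbb R^n. \tag{11}$$
This property is preserved when columns are rescaled.

Call a column *long* if $\|b_i\|>C_n2^h\|b_1\|$. Halve each long column as often as possible while it stays long, and call the result $B'$. Let $x$ be an integer vector with $x_i\neq0$ for some long column. By (10) and (11), both $B(t)x$ and $B'(t)x$ are longer than $2^h\|b_1\|$. They are therefore longer than the common first column of $B(t)$ and $B'(t)$. So shortest vectors do not involve long columns, and $\mathrm{SV}(B'(t))=\mathrm{SV}(B(t))=\mathrm{SV}(A'(t))$.

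Choose $e$ so that the first column of $B''=2^{-e}B'$ has length in $[n^2C_n4^h,\,2n^2C_n4^h)$. Round the entries of $B''$ to the nearest integers to obtain $A''$. These entries are at most $2^{O(h)}$ in absolute value. By (11),
$$\|(A''-B'')x\|\leqslant n\|x\|_1\leqslant4^{-h}\|B''x\|.$$
With (10) this yields $\|A''(t)x-B''(t)x\|\leqslant2^{-h}\|B''(t)x\|$ for all $x$, which proves the claim. □

The algorithm uses estimates $\hat\lambda$ with $\lambda\leqslant\hat\lambda\leqslant\kappa\lambda$, where $\kappa\geqslant2$ is a power of two depending only on $n$. Estimates from different calls need not be consistent. Their computation is described in the analysis.

Put $\gamma=\kappa^2$. Let $h_0=O(s)$ be a power of two with $2^{h_0}>\gamma U$, and call $\mathrm{Search}(0,h_0)$.

**Algorithm 1: Search$(t,h)$**

*Input:* the cube $t+[0,h]^r$.

1. If $\hat\lambda(t)>\kappa U$, return.
2. If $h=1$ or $\hat\lambda(t+h\mathbf 1)\leqslant\kappa^2U$, record $t+h\mathbf 1$ and return.
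3. For each $t'\in\{0,h/2\}^r$, call $\mathrm{Search}(t+t',h/2)$.

If nothing is recorded, output $Z=0$. If a recorded point has a coordinate equal to $h_0$, output $Z=\infty$. Otherwise output the maximum of $2^{t_1+\dots+t_r}$ over the recorded points $t$.

Every recorded point has $\lambda\leqslant\gamma U$. For $h=1$ this follows from $\lambda(t+\mathbf 1)\leqslant2\lambda(t)\leqslant2\kappa U$. Suppose that a recorded point has $t_j=h_0$. The entries in the rows $I_j$ of a shortest vector are then multiples of $2^{h_0}>\gamma U$, so they vanish, and $\Phi(\gamma U)=\infty$. In every case $Z\leqslant\Phi(\gamma U)$.

Conversely, let $\mathrm{SV}(A_p)\leqslant U$ and put $t_j^*=\min\{\log p_j,h_0\}$. By monotonicity, line 1 discards no cube containing $t^*$. Hence some recorded point is at least $t^*$ in every coordinate. Either $Z=\infty$, or $t_j^*=\log p_j$ for all $j$ and $Z\geqslant\prod_jp_j$. Thus $Z\geqslant\Phi(U)$.

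**Analysis.** A cube that reaches line 3 satisfies
$$\lambda(t)\leqslant\kappa U<\lambda(t+h\mathbf 1).$$
By monotonicity, two such cubes of side $h$ cannot differ by a nonzero integer multiple of $h\mathbf 1$. The grid of cubes of side $h$ has at most $r(h_0/h)^{r-1}$ diagonals in this direction. Therefore $O((h_0/h)^{r-1})$ cubes of side $h$ are visited.

With each visited cube we store an integer $e$ and an integer matrix $\tilde A$ of size $O(h)$, such that $2^e\,\mathrm{SV}(\tilde A(t'))$ approximates $\lambda(t+t')$ for all $t'\in[0,h]^r$. At the root, apply Lemma 5 to $A$ and $h_0$. For the child with offset $t'$, apply it to $\tilde A(t')$ and $h/2$, and add the two exponents. The accumulated error factor lies between
$$\prod_{i\geqslant0}(1-2^{-2^i})>\tfrac13\qquad\text{and}\qquad\prod_{i\geqslant0}(1+2^{-2^i})=2.$$

By (11), a shortest column of a basis from (F3) approximates SV within the factor $C_n$. Reducing $\tilde A$ and $\tilde A(h\mathbf 1)$ thus gives the two estimates needed in a call. We round them to powers of two and keep only their exponents, which have $O(\log s)$ bits. The comparisons in lines 1 and 2 then need only $\lfloor\log U\rfloor$.

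Apart from $O(s^{1+\varepsilon})$ time at the root, the running time is
$$\sum_{h=1,2,4,\dots,h_0}O\bigl((h_0/h)^{r-1}(h^{1+\varepsilon}+\log s)\bigr)=O\bigl(s^{\max\{1,r-1\}+\varepsilon}\bigr).$$
This proves part (b) and completes the proof of Theorem 1. □

## 3 Proofs of Theorems 2 and 3

For Theorem 2 we use the forms $\ell_i$ of Lemma 4. In both parts the instance is built in time $2^{\nu/(n-1)+o(\nu)}$. As in Section 2.4, it suffices to show that an approximation within a constant factor $\gamma$ decides $\varphi$.

*Proof of Theorem 2(a).* Choose
$$G=2\gamma(16\omega_n)^n+1,\qquad H=2\gamma\,8^n\omega_nDR^{n-1}.$$
Define $v_i\in\mathbb Q^n$ by $v_i^Tx=\ell_i(x)$, and let $\Sigma=z+\mathrm{conv}\{0,Rv_1,\dots,Rv_n\}$ with $z$ from Lemma 3. Its corners at $z$ are the sets
$$\Sigma(p)=z+\mathrm{conv}\{0,p_1v_1,\dots,p_nv_n\},\qquad0<p_i\leqslant R.$$
The volume of $\Sigma(p)$ is $V\prod_ip_i$, where $V=|\det(v_1,\dots,v_n)|/n!$.

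If $\varphi$ is satisfiable, put $p_i=1/(4\ell_i(x^*))\leqslant R$. On $\Sigma(p)$, the integral linear form with coefficient vector $x^*$ takes values in $z^Tx^*+[0,\frac14]$. This interval contains no integer, since $z^Tx^*\in\frac12+\mathbb Z$. Thus $\Sigma(p)$ is lattice-free, and its volume is at least $V/(8^nD)$.

Let $\varphi$ be unsatisfiable, and suppose that $\Sigma(p)$ is lattice-free with $\prod_ip_i\geqslant1/(2\gamma8^nD)$. Since all $p_i\leqslant R$, each $p_i$ is at least $\omega_n/H$. By (F4) there is a nonzero $x\in\mathbb Z^n$ with $p_i|\ell_i(x)|\leqslant\omega_n$ for all $i$. Hence $\|\ell(x)\|_\infty\leqslant H$, and Lemma 4(i) gives
$$2^{-n}GD\leqslant\prod_i|\ell_i(x)|\leqslant2\gamma(8\omega_n)^nD.$$
This contradicts the choice of $G$. So every lattice-free corner has volume less than $V/(2\gamma8^nD)$, and the two cases are a factor $2\gamma$ apart. □

*Proof of Theorem 2(b).* Choose $G=4^n\gamma+1$ and $H=nR$. Consider the simplex
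$$\Sigma=\{x\in\mathbb R^n\mid\ell_i(x)\geqslant1/R\text{ for all }i,\ \ \ell_1(x)+\dots+\ell_n(x)\leqslant nR\}.$$
If $\varphi$ is satisfiable, then $x^*\in\Sigma$, and the minimum is at most $2^nD$. Otherwise Lemma 4(i) applies to every integer point of $\Sigma$. Each such point has objective value at least $2^{-n}GD>\gamma\,2^nD$. □

*Proof of Theorem 3.* Apply Lemma 3 with $k=3$ and $G=2^{\nu^a}$, where $a$ is a constant positive integer. The form $F$ is computed in polynomial time. Its size is $s\leqslant\nu^{a+a_0}$, where $a_0$ depends only on $n$. Its minimum is at most $D$ if $\varphi$ is satisfiable, and at least $GD$ otherwise. Choose $a$ with $(a+a_0)(1-\varepsilon)<a$. Then $G>2^{s^{1-\varepsilon}}$, which proves the hardness of approximation.

For $n=2$, the form $F$ is an indefinite binary quadratic form, so the decision problem is NP-hard. It remains to show membership in NP. A binary quadratic form has a nontrivial integer zero exactly when its discriminant is a square, which can be checked in polynomial time. In the remaining case, a certificate for the minimum being at most $D$ consists of an integer $y$ with $0<|y|\leqslant D$ and a certificate from (F5) that $F(x)=y$ is solvable. □

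## References

1. I. Bárány, R. Howe, and L. Lovász. On integer points in polyhedra: a lower bound. *Combinatorica*, 12:135–142, 1992.
2. H. Bennett, A. Golovnev, and N. Stephens-Davidowitz. On the quantitative hardness of CVP. In *Proc. FOCS*, 2017.
3. L. Bernstein and H. Hasse. An explicit formula for the units of an algebraic number field of degree $n\geqslant2$. *Pacific Journal of Mathematics*, 30:293–365, 1969.
4. V. D. Blondel and N. Portier. The presence of a zero in an integer linear recurrent sequence is NP-hard to decide. *Linear Algebra and its Applications*, 351–352:91–98, 2002.
5. W. Cook, M. Hartmann, R. Kannan, and C. McDiarmid. On integer points in polyhedra. *Combinatorica*, 12:27–37, 1992.
6. F. Eisenbrand. Fast integer programming in fixed dimension. In *Algorithms – ESA 2003*, volume 2832 of *LNCS*, pages 196–207. Springer, 2003.
7. F. Eisenbrand and G. Rote. Fast reduction of ternary quadratic forms. In *Cryptography and Lattices*, volume 2146 of *LNCS*, pages 32–44. Springer, 2001.
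8. F. Eisenbrand and G. Shmonin. Parametric integer programming in fixed dimension. *Mathematics of Operations Research*, 33:839–850, 2008.
9. R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62:367–375, 2001.
10. R. Kannan. Lattice translates of a polytope and the Frobenius problem. *Combinatorica*, 12:161–177, 1992.
11. R. Kannan and L. Lovász. Covering minima and lattice-point-free convex bodies. *Annals of Mathematics*, 128:577–602, 1988.
12. J. C. Lagarias. Succinct certificates for the solvability of binary quadratic Diophantine equations. In *Proc. FOCS*, 1979.
13. F. Lemmermeyer. Small norms in quadratic fields. arXiv:1310.6608.
14. F. Lemmermeyer and A. Pethő. Simplest cubic fields. *Manuscripta Mathematica*, 88:53–58, 1995.
15. H. W. Lenstra. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8:538–548, 1983.
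16. Yu. V. Linnik. On the least prime in an arithmetic progression I, II. *Matematicheskii Sbornik*, 15(57):139–178 and 347–368, 1944.
17. K. L. Manders and L. Adleman. NP-complete decision problems for binary quadratics. *Journal of Computer and System Sciences*, 16:168–184, 1978.
18. D. E. Martin. NP-hardness of ideal lattice problems. arXiv:2609.15813, 2026.
19. D. Nguyen and I. Pak. Short Presburger arithmetic is hard. In *Proc. FOCS*, 2017.
20. A. Novocin, D. Stehlé, and G. Villard. An LLL-reduction algorithm with quasi-linear time complexity. In *Proc. STOC*, 2011.
21. V. Y. Pan. Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding. *Journal of Symbolic Computation*, 33:701–733, 2002.
22. A. Schönhage. Schnelle Berechnung von Kettenbruchentwicklungen. *Acta Informatica*, 1:139–144, 1971.
23. L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *Proc. STOC*, 1973.
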